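# A SHARP RECOVERY THRESHOLD FOR KNOWLEDGE-ENHANCED OBLIQUE THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oblique thresholding detects the support of a sparse signal by correlating the measurements with a second matrix in place of the sensing matrix. Existing guarantees are sufficient conditions for a given choice of this matrix, and they leave open what the best choice can achieve. This paper answers that question for sensing matrices that are asymptotically incoherent after whitening. The noise is white and Gaussian. The signal entries are independent, bounded, each nonzero with probability at most $1/2$, and proper if complex. An explicit function of the matrix, the prior and the noise level controls recovery from both sides, up to a factor $1\pm\epsilon$ in the signal-to-interference-plus-noise ratio (SINR). When it tends to zero, a centered and rescaled bank of linear MMSE filters finds the support with probability tending to one. When it diverges, the probability of success tends to zero for every oblique operator. For priors with finitely many homogeneous classes this gives the threshold with its exact constant.

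***Index Terms***— thresholding, support recovery, oblique projection, signal prior, strong converse

## 1. INTRODUCTION

When the sensing matrix $X$ is fixed by the physics of an instrument, the freedom to use prior knowledge lies in the receiver. Chi and Calderbank [1] proposed Sorted Oblique Thresholding (SObT), which correlates the measurements with a designed matrix $Y$ and keeps the $k$ largest outputs. Related constructions appear in [2, 3]. Their main theorem guarantees recovery of a $k$-sparse $\beta\in\mathbb C^p$ from $n$ measurements, with probability $1-O(1/p)$, when

$$\alpha\beta_{\min}\ \ge\ 2\mu\|\beta\|_1+2\sigma\sqrt{2\log p}.\tag{1}$$

Here $\alpha$ is the smallest diagonal modulus of $Y^HX$, $\mu$ is the largest off-diagonal modulus, and $\sigma$ is the noise level. We quote the constant given by the proof in [1]; the statement there has $\sqrt{\log p}$. Condition (1) does not involve the prior, and for $p\ge2n$ the Welch bound restricts it to $k=O(\sqrt n)$. A restriction of this kind is unavoidable if one linear receiver must serve all signals [4].

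Random signals permit sparsity of order $n/\log p$. Sufficient conditions were obtained in [5, 6], and by Ruetz and Schnass [7] for nonuniform supports, together with operators adapted to the prior. Most recently, Ivanitskiy, Jasper, King and Mixon [8] showed that about $8k\log p$ noiseless measurements suffice for binary signals and incoherent tight frames, with $Y=X$ and an offset. Random sensing matrices are treated in [9, 10]. None of these results says when all choices of $Y$ must fail on a random signal.

We first extend (1) to a finite-sample guarantee for signals with independent entries (Theorem 1). Our main result, Theorem 2, then determines the performance of the best $Y$ for a given $X$ and a given bounded, independent prior. It assumes that $X$ is incoherent after whitening. In the typical regime this means that the MMSE filters have cross-coherence $o(1/\log p)$, while $X$ itself may have constant coherence. The converse places no assumption on $Y$. If $k\to\infty$ entries of equal modulus are active on average, all positions are equally likely, and all MMSE filters have SINR $s$, then the threshold for complex signals is

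$$\beta_{\min}\sqrt s=\sqrt{\log k}+\sqrt{\log p}.$$

Two ingredients of this answer are classical. The MMSE filter maximizes SINR [11, 12, 13], and its noiseless mean-square optimality for a given dictionary is worked out in [14]. A boundary of the form $\sqrt{\log k}+\sqrt{\log p}$ is known for direct observations [15, 16] and for noise-dominated Gaussian designs [17].

What is new, to our knowledge, is that no oblique operator can cross this boundary. This does not follow from SINR optimality. Interference is not Gaussian, errors at different indices may be strongly dependent, and sorting makes the threshold depend on the data. Our proof combines the truncated second moment method, familiar from sparse detection [18], with a construction in which active and inactive indices cannot be distinguished by a few linear measurements.

Section 2 fixes the model. Section 3 states and proves the guarantees and the converse. Section 4 evaluates the threshold in two examples, and Section 5 concludes.

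## 2. FRAMEWORK

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$, and put $\kappa=1$ or $\kappa=1/2$ respectively. We observe

$$z=X\beta+\eta\in\mathbb F^n,\tag{2}$$

where $X$ has nonzero columns $x_1,\dots,x_p$. The noise $\eta$ is white and Gaussian with variance $\sigma^2\ge0$ per entry, and is circular if $\mathbb F=\mathbb C$. The entries of $\beta$ are independent of each other and of $\eta$. Write

$$w_j=\mathbb P(\beta_j\ne0),\qquad \bar k=\sum_jw_j,\qquad \tilde\beta_j=\beta_j-\mathbb E\beta_j,\qquad d_j=\mathbb E|\tilde\beta_j|^2 .$$

Complex entries are assumed *proper*, meaning $\mathbb E\tilde\beta_j^2=0$. Hence in both fields

$$\mathbb E\big[\operatorname{Re}(a\tilde\beta_j)\operatorname{Re}(a'\tilde\beta_j)\big]=\frac{d_j}{2\kappa}\operatorname{Re}(a\overline{a'}),\qquad a,a'\in\mathbb F.\tag{3}$$

The model includes every fixed vector $\beta$, every bounded real product prior, and complex entries with uniform phases.

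Algorithm 1 is SObT with an optional offset $o\in\mathbb F^p$; the algorithm of [1] has $o=0$. The $n\times p$ matrix $Y$ and the offset may depend on $X$, $\sigma$ and the prior, but not on the realization. The algorithm is told the size $k$ of the support $\Pi$, and it *succeeds* if $\hat{\mathcal S}=\Pi$.

---

**Algorithm 1** SObT with offset

1. $f:=Y^Hz-o$;
2. Rank the indices by decreasing $|f_i|$, breaking ties by index;
3. $\hat{\mathcal S}:=$ the first $k$ indices.

---

We use Bernstein's inequality [19, Ch. 2] in two forms. Let $W$ be a sum of independent centered real variables, each Gaussian or bounded in modulus by $b$, with total variance at most $V$. For $\lambda,x>0$,

$$\mathbb P\Big(W>\sqrt{2V\lambda}+\frac{b\lambda}3\Big)\le e^{-\lambda},\qquad \mathbb P(W\ge x)\le\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).\tag{4}$$

To pass from real parts to moduli, note that for $N\ge4$ and $W\in\mathbb F$,

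$$\max_a\operatorname{Re}(aW)\ge|W|\cos(\pi/N),\tag{5}$$

where $a$ ranges over the $N$th roots of unity, or over $\pm1$ if $\mathbb F=\mathbb R$.

## 3. KNOWLEDGE-ENHANCED THRESHOLDING

We begin with a given pair $X,Y$ with unit columns. Let $g_{ij}=y_i^Hx_j$, $\alpha=\min_i|g_{ii}|$ and $\mu=\max_{i\ne j}|g_{ij}|$. The prior enters through the mean and the variance of the interference:

$$M=\max_i\Big|\sum_{j\ne i}g_{ij}\mathbb E\beta_j-o_i\Big|,\qquad \tau^2=\sigma^2+\max_i\sum_{j\ne i}d_j|g_{ij}|^2 .$$

**Theorem 1.** *Suppose that $\bar k\ge1$, that $|\tilde\beta_j|\le b$ for all $j$, and that nonzero entries have modulus at least $\beta_{\min}$. For $\delta,\epsilon\in(0,1)$ put*

$$T(\lambda)=\tau\sqrt{\lambda/\kappa}+\frac{\mu b\lambda}{3},\qquad \lambda_0=\log\frac{10p}{\delta\sqrt\epsilon},\qquad \lambda_1=\log\frac{2\bar k}\delta .$$

*Then SObT succeeds with probability at least $1-\delta$ if*

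$$\alpha\beta_{\min}>2M+(1+\epsilon)T(\lambda_0)+T(\lambda_1).\tag{6}$$

*Proof:* Let $W_i=\sum_{j\ne i}g_{ij}\tilde\beta_j+y_i^H\eta$. It is independent of $\beta_i$, and $|f_i-g_{ii}\beta_i-W_i|\le M$. By (3) and (4), $\mathbb P(\operatorname{Re}(aW_i)>T(\lambda))\le e^{-\lambda}$ whenever $|a|=1$.

Take $N=\lceil\pi/\sqrt\epsilon\rceil\le5/\sqrt\epsilon$, so that $\cos(\pi/N)\ge1/(1+\epsilon)$. By (5), every $i\notin\Pi$ satisfies $|f_i|\le M+(1+\epsilon)T(\lambda_0)$, except with total probability $pNe^{-\lambda_0}\le\delta/2$.

For $i\in\Pi$, condition on $\beta_i$ and take the direction opposite to $g_{ii}\beta_i$. Every such $i$ satisfies $|f_i|\ge\alpha\beta_{\min}-M-T(\lambda_1)$, except with total probability $\sum_iw_ie^{-\lambda_1}=\delta/2$. Condition (6) separates the two groups. $\square$

**Discussions:** For a fixed complex $\beta$ and $o=0$ we have $b=0$, $\tau=\sigma$ and $M\le\mu\|\beta\|_1$. With $\delta=(\pi p)^{-1}$ and $\epsilon=1/\log p$, Theorem 1 gives (1) with noise term $(1+o(1))\sigma(\sqrt{2\log p}+\sqrt{\log kp})$. For a random signal the offset can make $M=0$. The $\ell_1$ term then disappears, and interference adds to the noise in power.

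### 3.1. Optimization over all oblique operators

From now on, columns need not have unit norm. We assume $|\beta_j|\le B$ and $0<w_j\le1/2$ for all $j$. For an index set $J$ define

$$R_J=\sigma^2I_n+\sum_{j\notin J}d_jx_jx_j^H,$$

and write $R=R_\emptyset$ and $R_i=R_{\{i\}}$. Each $R_i$ is assumed invertible, which is automatic when $\sigma>0$. The MMSE filter for index $i$ and its SINR per unit signal power are

$$h_i=R_i^{-1}x_i,\qquad s_i=x_i^Hh_i .$$

Incoherence after whitening is measured by

$$\nu=B^2\max_{i\ne j}|x_j^Hh_i|,\qquad \Lambda=1+\max_id_is_i .$$

For $\gamma>0$, let $t_i(\gamma)$ be the positive solution of

$$e^{-\gamma\kappa s_it^2}=\mathbb E\Big[\mathbf 1\{\beta_i\ne0\}\,e^{-\gamma\kappa s_i(|\beta_i|-t)_+^2}\Big].\tag{7}$$

The left side decreases strictly from $1$ to $0$. The right side is continuous and nondecreasing, with values in $(0,w_i]$. Thus the solution exists and is unique. It balances the exponents of a false alarm and a miss. Let $e_i(\gamma)$ be the common value of the two sides, and put

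$$\Phi(\gamma)=\sum_{i=1}^pe_i(\gamma).$$

**Theorem 2 (Sharp recovery condition).** *Fix $\epsilon\in(0,1)$.*

*(a) Let $t_i=t_i(1-\epsilon)$, and choose*

$$y_i=\frac{\mathbf 1\{t_i<B\}}{s_it_i}\,h_i,\qquad o_i=y_i^H\sum_{j\ne i}x_j\mathbb E\beta_j.\tag{8}$$

*If $\nu\le\epsilon/4$, then SObT fails with probability at most $7\epsilon^{-1/2}\Phi(1-\epsilon)$.*

*(b) Along any sequence of problems with $\Lambda\nu\to0$ and $\Phi(1+\epsilon)\to\infty$,*

$$\sup_{Y,\,o}\ \mathbb P(\text{SObT succeeds})\longrightarrow0 .$$

Replacing $(X,\beta)$ by $(BX,\beta/B)$ leaves $z,\nu,\Lambda,\Phi$ unchanged. We therefore take $B=1$ in both proofs, so that $d_j\le1$ and $|\tilde\beta_j|\le2$.

*Proof of (a):* It suffices that $|f_i|>1$ exactly when $i\in\Pi$. If $t_i\ge1$, then $f_i=0$, and index $i$ violates this with probability $w_i=e_i(1-\epsilon)$.

Otherwise $f_i=(\beta_i+W_i)/t_i$, where

$$W_i=s_i^{-1}h_i^H\Big(\sum_{j\ne i}x_j\tilde\beta_j+\eta\Big).$$

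This variable is independent of $\beta_i$ and has variance $1/s_i$. Its non-Gaussian summands are bounded by $2\nu/s_i$. For $|a|=1$ and $0<x\le1$, (4) gives

$$\mathbb P(\operatorname{Re}(aW_i)\ge x)\le\exp\Big(-\frac{\kappa s_ix^2}{1+2\nu}\Big).$$

Conditioning on $\beta_i$ and taking $x=|\beta_i|-t_i$ when this is positive, we find that a miss has probability at most $e_i(1-\epsilon)$.

For a false alarm use (5) with $N=\lceil\pi\sqrt{2/\epsilon}\rceil$. Since $\cos^2(\pi/N)/(1+2\nu)\ge1-\epsilon$, its probability is at most $Ne_i(1-\epsilon)$. Sum over $i$ and use $N+1\le7/\sqrt\epsilon$. $\square$

### 3.2. Proof of the converse

We shall select $m$ indices, exactly one of them active, and perturb the other entries and the noise so that all $m$ appear at their thresholds. Lemma 2 shows that a random perturbation of this kind barely changes the distribution of the data. Lemma 4 shows that the $m$ filter outputs do not reveal which index is active.

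Fix $m\ge2$ and put $\gamma=1+\epsilon$. Abbreviate $t_i=t_i(\gamma)$, $e_i=e_i(\gamma)$ and $\Phi=\Phi(\gamma)$. If $\nu=0$, replace it by a positive upper bound with $\Lambda\nu\to0$. We may assume $\nu\le1/(16m)$. All $O(\cdot)$ and $o(\cdot)$ terms may depend on $m$ and $\epsilon$, and are uniform in indices, signal values, $Y$ and $o$.

For $i\in J$, the identity $R_ih_i=x_i$ gives

$$R_Jh_i=x_i-\sum_{j\in J\setminus\{i\}}d_jx_j\,(x_j^Hh_i).\tag{9}$$

**Lemma 1.** *(i) If $|J|\le2m$ and $i,l\in J$, then $h_l^HR_Jh_i=s_i\mathbf 1\{i=l\}+O(\Lambda\nu)$.*

*(ii) If $\nu\sum_{j\in J}d_j\le1/2$, then $R_J\succeq R/(2\Lambda)$.*

*Proof:* For (i), multiply (9) by $h_l^H$. The first term is $s_i$ if $l=i$, and has modulus at most $\nu$ otherwise. A summand with $j=l$ has modulus at most $d_ls_l\nu\le\Lambda\nu$, and every other summand at most $\nu^2$.

For (ii), the nonzero eigenvalues of $R^{-1/2}(R-R_J)R^{-1/2}$ are those of $[x_i^HR^{-1}x_jd_j]_{i,j\in J}$. The Sherman–Morrison formula gives $R^{-1}x_i=h_i/(1+d_is_i)$. The $i$th absolute row sum is therefore at most

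$$\frac{d_is_i+1/2}{1+d_is_i}\le1-\frac1{2\Lambda}.$$

This bounds the spectral radius and proves (ii). $\square$

**The perturbation.** Let $u=\sum_i\Delta_ih_i$ be a sum over at most $m$ indices in $J$, with $|\Delta_i|\le1$. For $j\notin J$ we have $|u^Hx_j|\le m\nu$. Define

$$\xi_j(u)=2\kappa\operatorname{Re}(u^Hx_j\tilde\beta_j),\qquad L_J(u)=e^{2\kappa\operatorname{Re}u^H\eta-\kappa\sigma^2\|u\|^2}\prod_{j\notin J}\big(1+\xi_j(u)\big).$$

Each $\xi_j(u)$ is centered and has modulus at most $4m\nu\le1/4$. Hence $L_J(u)$ is a positive probability density with respect to the law of $((\beta_j)_{j\notin J},\eta)$.

Under this density the variables remain independent. By (3), the mean of $\beta_j$ moves by $d_jx_j^Hu$. The noise remains Gaussian with the same covariance and has mean $\sigma^2u$. So the mean of $z$ moves by $R_Ju$. For two such vectors $u,u'$, (3) and $1+x\le e^x$ give

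$$\mathbb E\big[L_J(u)L_J(u')\big]\le\exp\big(2\kappa\operatorname{Re}u^HR_Ju'\big).\tag{10}$$

**The selected indices.** By (7),

$$P_i^*(dv)=e_i^{-1}\mathbf 1\{v\ne0\}\,e^{-\gamma\kappa s_i(|v|-t_i)_+^2}\,\mathbb P(\beta_i\in dv)$$

is a probability measure. Enlarge the probability space by independent variables $V_i\sim P_i^*$. Let $c_i(v)=v\min\{1,t_i/|v|\}$, and set

$$\Delta_i=\begin{cases}c_i(\beta_i)-\beta_i,&\beta_i\ne0,\\ c_i(V_i),&\beta_i=0,\end{cases}\qquad K_i=\kappa s_i|\Delta_i|^2 .$$

Then $|\Delta_i|\le1$. Define the weights

$$a_i^1=\frac{\mathbf 1\{\beta_i\ne0\}\,e^{-\gamma K_i}}\Phi,\qquad a_i^0=\frac{\mathbf 1\{\beta_i=0\}\,e_i}{(1-w_i)\Phi}.$$

Both have mean $q_i=e_i/\Phi$, and $\sum_iq_i=1$. If $\beta_i=0$, then $|\Delta_i|\le t_i$ and so $e_i\le e^{-\gamma K_i}$. Consequently

$$a_i^0,\ a_i^1\ \le\ 2e^{-\gamma K_i}/\Phi.\tag{11}$$

Let $I=(i_1,\dots,i_m)$ range over ordered tuples of distinct indices, which we also regard as sets. Put $a_I=a^1_{i_1}a^0_{i_2}\cdots a^0_{i_m}$ and $q_I=\prod_{i\in I}q_i$. For a set $O$, write $u_O=\sum_{i\in O}\Delta_ih_i$ and $K_O=\sum_{i\in O}K_i$. Finally let

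$$Z=\sum_Ia_IL_I(u_I).$$

**Lemma 2.** $\mathbb E|Z-1|\to0$.

*Proof:* Since $\max_iq_i\le1/\Phi$, we have $\mathbb EZ=\sum_Iq_I=1-O(1/\Phi)$. Let $\mathcal T_I$ be the event that

$$L_I(u_I)\le\Phi^{1/2}e^{\gamma K_O}L_I(u_{I\setminus O})\quad\text{for every nonempty }O\subseteq I,\tag{12}$$

and put $Z'=\sum_Ia_IL_I(u_I)\mathbf 1_{\mathcal T_I}$.

*First moment.* Condition on $(\beta_i,V_i)_{i\in I}$, and let $Q$ have density $L_I(u_I)$. Fix $O$. Under $Q$, the variable $D=\log[L_I(u_I)/L_I(u_{I\setminus O})]$ is a sum of independent terms. The term for $j\notin I$ is $-\log(1-\omega_j)$, where

$$\omega_j=\frac{\xi_j(u_O)}{1+\xi_j(u_I)}=O(\nu),\qquad \mathbb E_Q\omega_j=0,\qquad \mathbb E_Q\omega_j^2=(1+O(\nu))\,\mathbb E\xi_j(u_O)^2 .$$

By Taylor expansion, this term has mean $(\tfrac12+O(\nu))\mathbb E\xi_j(u_O)^2$ and second moment $(1+O(\nu))\mathbb E\xi_j(u_O)^2$. The noise term has mean $\kappa\sigma^2\|u_O\|^2$ and variance twice that. By (3) and Lemma 1(i),

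$$\sum_{j\notin I}\mathbb E\xi_j(u_O)^2+2\kappa\sigma^2\|u_O\|^2=2\kappa\,u_O^HR_Iu_O=2K_O+o(1).$$

Eventually, then, $\mathbb E_QD\le(1+\epsilon/2)K_O+1$ and $\operatorname{Var}_QD\le3K_O+1$. Chebyshev's inequality gives

$$Q\big(D>\gamma K_O+\tfrac12\log\Phi\big)\le\frac{3K_O+1}{(\epsilon K_O/2+\frac12\log\Phi-1)^2}=O\Big(\frac1{\log\Phi}\Big),$$

uniformly in $K_O\ge0$. A union bound over $O$ shows that $\mathbb E(Z-Z')\to0$.

*Second moment.* Consider the term of $Z'^2$ indexed by $I$ and $I'$. Put $O=I\cap I'$ and $J=I\cup I'$. If $O\ne\emptyset$, apply (12) to $I'$, and use (11) on the factors of $a_{I'}$ indexed by $O$. The factor $e^{\gamma K_O}$ cancels. In all cases the term is at most

$$C_O\,a_I\,a'\,L_I(u_I)\,L_{I'}(u_{I'\setminus O}),$$

where $a'$ is the product of the factors of $a_{I'}$ indexed by $I'\setminus O$. Here $C_\emptyset=1$, and $C_O=\Phi^{1/2}(2/\Phi)^{|O|}$ otherwise.

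Replacing $L_I$ and $L_{I'}$ by $L_J$ removes at most $2m$ factors, each $1+O(\nu)$. Now condition on $(\beta_i,V_i)_{i\in J}$. The sets $I$ and $I'\setminus O$ are disjoint, so (10) and Lemma 1(i) give

$$\mathbb E\big[L_J(u_I)L_J(u_{I'\setminus O})\,\big|\,(\beta_i,V_i)_{i\in J}\big]\le e^{O(\Lambda\nu)}.$$

The factors of $a_Ia'$ belong to distinct indices and are independent. The term therefore has expectation at most $(1+o(1))C_O\prod_{i\in J}q_i$.

There are $O(1)$ patterns of coincidences between the positions of $I$ and $I'$. For each pattern, the products $\prod_{i\in J}q_i$ sum to at most one. Disjoint pairs thus contribute at most $1+o(1)$, and all other pairs contribute $O(\Phi^{-1/2})$. Together with $\mathbb EZ'\to1$, this gives $\mathbb E(Z'-1)^2\to0$, and the lemma follows. $\square$

Let $\mathcal C$ be the class of subsets of $\mathbb F^r$ that are intersections of at most $m$ sets $\{\psi>0\}$ or $\{\psi\ge0\}$. Here each $\psi$ is a real polynomial of degree at most two in the real coordinates. The class is invariant under invertible affine maps.

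**Lemma 3.** *If $\zeta_N$ converges in distribution to a standard Gaussian vector $\zeta$ in $\mathbb F^r$, then $\sup_{A\in\mathcal C}|\mathbb P(\zeta_N\in A)-\mathbb P(\zeta\in A)|\to0$.*

*Proof:* Suppose that sets $A_N$ violate the claim along a subsequence. Zero polynomials define trivial constraints and can be discarded. Normalize the coefficient vectors of the others. Along a further subsequence their number is constant, and they converge to nonzero polynomials.

By Skorokhod's representation we may assume $\zeta_N\to\zeta$ almost surely. Almost surely no limit polynomial vanishes at $\zeta$. Hence $\mathbf 1_{A_N}(\zeta_N)=\mathbf 1_{A_N}(\zeta)$ for all large $N$, and bounded convergence gives a contradiction. $\square$

Fix a tuple $I$ and values $v=(v_1,\dots,v_m)$ with $0<|v_l|\le1$. For $1\le\rho\le m$ define a law $Q_\rho=Q_{I,v,\rho}$ as follows. Set $\beta_{i_\rho}=v_\rho$, and $\beta_{i_l}=0$ for $l\ne\rho$. Give the other entries and the noise the density $L_I(u)$, where

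$$u=\sum_{l=1}^m\Delta_{i_l}h_{i_l},\qquad \Delta_{i_l}=c_{i_l}(v_l)-\beta_{i_l}.$$

**Lemma 4.** *Let $U$ be an $n\times r$ matrix with $1\le r\le m$ and $U^HRU=I_r$. Uniformly in $I,v,\rho,U$ and $A\in\mathcal C$,*

$$Q_\rho(U^Hz\in A)=Q_1(U^Hz\in A)+o(1).$$

*Proof:* It is enough to consider an arbitrary sequence of choices with $r$ fixed. Put $\varphi_j=U^Hx_j$, so that $\sum_jd_j\|\varphi_j\|^2\le r$. Let

$$J=I\cup\{j:\|\varphi_j\|^2>4r\nu\}.$$

Then $\sum_{j\in J}d_j\le m+1/(4\nu)\le1/(2\nu)$. By Lemma 1(ii), $C=U^HR_JU\succeq I_r/(2\Lambda)$.

Let $\zeta'$ be the contribution of $(\beta_j)_{j\notin J}$ and $\eta$ to $U^Hz$, centered under $Q_\rho$. The mean that was subtracted is $\sum_{j\notin J}\varphi_j\mathbb E\beta_j+U^HR_Ju$. Using (9) and $\beta_{i_l}+\Delta_{i_l}=c_{i_l}(v_l)$, we obtain

$$U^Hz=F_0+\sum_{j\in J\setminus I}\varphi_j\beta_j+\zeta'-\theta,\tag{13}$$

where

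$$F_0=\sum_l\varphi_{i_l}c_{i_l}(v_l)+\sum_{j\notin J}\varphi_j\mathbb E\beta_j,\qquad \theta=\sum_{i\in I}\Delta_i\sum_{j\in J\setminus\{i\}}d_j\varphi_j\,x_j^Hh_i .$$

The vector $F_0$ does not depend on $\rho$. We treat the remaining terms of (13) in turn.

By Cauchy–Schwarz, $\|\theta\|\le m\sqrt r\,(\nu^2\sum_{j\in J}d_j)^{1/2}=O(\sqrt\nu)$. Hence $\|C^{-1/2}\theta\|=O(\sqrt{\Lambda\nu})\to0$.

The vector $C^{-1/2}\zeta'$ is a Gaussian vector plus independent centered terms of norm at most $2\sqrt{8r\Lambda\nu}\to0$. Without the perturbation, its real covariance is that of a standard Gaussian in $\mathbb F^r$, by (3). The perturbation changes the real covariance of $\beta_j$ by $O(\nu d_j)$, and $\sum_{j\notin J}d_j\|C^{-1/2}\varphi_j\|^2\le r$. The total change is therefore $O(\nu)$. By the Lindeberg–Feller theorem, $C^{-1/2}(\zeta'-\theta)$ converges in distribution to a standard Gaussian $\zeta$.

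The block $(\beta_j)_{j\in J\setminus I}$ is independent of $\zeta'$. Its density with respect to the prior has second moment

$$\prod_{j\in J\setminus I}\big(1+\mathbb E\xi_j(u)^2\big)\le\exp\Big(2m^2\nu^2\sum_{j\in J}d_j\Big)\le e^{m^2\nu}.$$

Its law is thus within $O(\sqrt\nu)$ of the prior in total variation.

Condition on this block, apply Lemma 3, and then replace the law of the block by the prior. This yields

$$Q_\rho(U^Hz\in A)=\mathbb P\Big(F_0+\sum_{j\in J\setminus I}\varphi_j\beta_j+C^{1/2}\zeta\in A\Big)+o(1),$$

with $\zeta$ independent of $\beta$. The probability on the right does not depend on $\rho$. $\square$

*Proof of Theorem 2(b):* Fix $Y$ and $o$. Let $A_{I,\rho}$ be the event that $i_\rho$ ranks ahead of the other indices in $I$. For fixed $I$ these events are disjoint. Choose $U$ as in Lemma 4, with span containing $y_{i_1},\dots,y_{i_m}$. Each $A_{I,\rho}$ then has the form $\{U^Hz\in A\}$ with $A\in\mathcal C$.

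If $a_I\ne0$, then $i_1$ is the only active index in $I$, so success implies $A_{I,1}$. Under the density $a_I/q_I$, the vector $v=(\beta_{i_1},V_{i_2},\dots,V_{i_m})$ has law $\bigotimes_lP^*_{i_l}$. Lemma 2 therefore gives

$$\mathbb P(\text{success})\le\mathbb E\big[Z\,\mathbf 1\{\text{success}\}\big]+o(1)\le\sum_Iq_I\,\mathbb E_v\,Q_{I,v,1}(A_{I,1})+o(1).$$

The measure on the pairs $(i_l,v_l)$ is invariant under permutations of $l$. The last sum is thus equal to

$$\sum_Iq_I\,\mathbb E_v\,\frac1m\sum_{\rho=1}^mQ_{I,v,\rho}(A_{I,\rho})=\sum_Iq_I\,\mathbb E_v\,\frac1m\sum_{\rho=1}^mQ_{I,v,1}(A_{I,\rho})+o(1)\le\frac1m+o(1),$$

by Lemma 4 and disjointness. The error terms are uniform in $Y$ and $o$, and $m$ is arbitrary. $\square$

**Discussions:** The proof uses only that each comparison of two indices is a polynomial inequality of bounded degree in a bounded number of linear measurements. The converse therefore also holds when each index is scored by a polynomial of fixed degree in a fixed number of filter outputs.

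Since $h_i$ is parallel to $R^{-1}x_i$, the prior-weighted design of [1, Sec. 3.2] has the direction (8) when $\sigma=0$ and $d_j$ is proportional to $w_j$. Theorem 2 justifies that design after rescaling and centering, and shows how to correct it for noise. For a zero-mean prior, no offset is needed.

### 3.3. The threshold in closed form

**Corollary 1.** *Consider a sequence of problems with $\Lambda\nu\to0$, in which the indices form a bounded number of classes. Class $c$ has $p_c$ indices, each with $w_i=k_c/p_c\le1/2$ and $s_i=(1+o(1))s^{(c)}$ uniformly, and $\min_ck_c\to\infty$. Suppose that nonzero entries have modulus at least $\beta_{\min}$, with equality with conditional probability at least a constant $c_0>0$. Put*

$$\beta_*=\max_c\frac{\sqrt{\log k_c}+\sqrt{\log p_c}}{\sqrt{\kappa s^{(c)}}}.$$

*If $\liminf\beta_{\min}/\beta_*>1$, then (8) with a sufficiently small fixed $\epsilon$ succeeds with probability tending to one. If $\limsup\beta_{\min}/\beta_*<1$, then the success probability tends to zero uniformly over $Y$ and $o$.*

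*Proof:* For $i$ in class $c$, let $G=\sqrt{\log k_c}+\sqrt{\log p_c}$ and $S=\gamma\kappa s_i\beta_{\min}^2/G^2$. Evaluate (7) at $t=\beta_{\min}\sqrt{\log p_c}/G$. The left side is $p_c^{-S}$, and the right side lies between $c_0w_ik_c^{-S}$ and $w_ik_c^{-S}$. By monotonicity, $e_i(\gamma)$ lies between the two sides at any $t$. Therefore

$$\min\{p_c^{1-S},\,c_0k_c^{1-S}\}\le p_c\,e_i(\gamma)\le\max\{p_c^{1-S},\,k_c^{1-S}\}.$$

In the first case take $\gamma=1-\epsilon$ with $\epsilon$ small. Then $S$ stays above one by a fixed margin in every class, so $\Phi(1-\epsilon)\to0$. In the second case take $\gamma=1+\epsilon$. Then $S$ stays below one by a fixed margin in a maximizing class, so $\Phi(1+\epsilon)\to\infty$. Apply Theorem 2. $\square$

## 4. EXAMPLES

In both examples the nonzero entries have modulus one.

### 4.1. Knowledge of the sensing matrix

Consider Fourier measurements through an arbitrary transfer function $H$:

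$$X_{lj}=n^{-1/2}H_l\,e^{2\pi\mathrm i\,\omega_lj/p},\qquad \frac1n\sum_l|H_l|^2=1 .$$

The frequencies $\omega_l$ are independent and uniform modulo $p$. We assume $n^2=o(p)$, so that they are distinct with probability tending to one. Let $\sigma>0$, let $w_j=\bar k/p\le1/2$, and let the phases of the signal be uniform. For distinct frequencies $R$ is diagonal, and

$$x_i^HR^{-1}x_j=\frac1n\sum_l\chi_l\,e^{2\pi\mathrm i\,\omega_l(j-i)/p},\qquad \chi_l=\frac{|H_l|^2}{\sigma^2+\bar k|H_l|^2/n}\le\frac n{\bar k}.$$

Write $\bar\chi$ for the average of the $\chi_l$. Since $d_i\bar\chi\le n/p$, the Sherman–Morrison formula gives $s_i=(1+o(1))\bar\chi$ and $\Lambda\to1$. Also $\sum_l\chi_l^2\le n^2\bar\chi/\bar k$. Hoeffding's inequality and a union bound then give $\nu=O(\sqrt{\bar\chi\log p/\bar k})$ with probability tending to one.

Thus Corollary 1 applies when $\bar k/\log^2p\to\infty$ and $\bar\chi=O(\log p)$, however badly $X$ is conditioned. The threshold for the best oblique operator is

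$$\frac1n\sum_l\frac{|H_l|^2}{\sigma^2+\bar k|H_l|^2/n}=\big(\sqrt{\log\bar k}+\sqrt{\log p}\big)^2 .$$

For instance, take $|H_1|^2=n/2$ and $|H_2|^2=n^{-2}$, with the other gains equal, and let $\sigma^2=\bar k/n$. Then $\bar\chi\sim n/(3\bar k)$, and the threshold is $n=3\bar k(\sqrt{\log\bar k}+\sqrt{\log p})^2$. At this point the coherence of $X$ tends to $1/2$. The matched filter has SINR $O(1/\bar k)$ because of the first row. The $\ell_2$-optimized operator $(XX^H)^{-1}X$ of [1] has SINR $O(1/\bar k)$ because of the second.

### 4.2. Knowledge of the signal prior

Suppose that the columns in each class form a unit-norm tight frame, with $n=o(p_c)$, and that $X$ has coherence $o(1/\log p)$. Let the entries in each class be identically distributed, with $k_c\to\infty$ and $k_c=o(p_c)$. Then $R$ is a multiple of the identity, $\Lambda\to1$, and $s_i\sim(\sigma^2+\bar k/n)^{-1}$. If this SINR is $O(\log p)$, then $\nu\to0$ and the threshold is

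$$\frac{\kappa}{\sigma^2+\bar k/n}=\max_c\big(\sqrt{\log k_c}+\sqrt{\log p_c}\big)^2 .$$

With one class, real binary entries, no noise and $\bar k=p^\vartheta$, this reads $n=2(1+\sqrt\vartheta)^2\bar k\log p$. It improves the sufficient constant $8$ in [8] for every fixed $\vartheta\in(0,1)$, and no choice of $Y$ and $o$ improves it further.

With two classes, take $k_1=p^{1/4}$, $p_1=k_1\log^2p$ and $k_2=\log p$. The right side is then $(1+o(1))\log p$. A uniform prior with the same expected sparsity gives $(9/4+o(1))\log p$. Knowing the likely locations therefore lowers the required SINR by a factor $9/4$, even though a growing number of active entries lie elsewhere.

## 5. CONCLUSIONS

We extended the guarantee of [1] to signals with independent entries. For bounded priors and matrices satisfying $\Lambda\nu\to0$, we then gave sufficient and necessary conditions for recovery that agree up to a factor $1\pm\epsilon$ in SINR. In this regime the rescaled MMSE filters settle the trade-off between noise and interference, and no other oblique operator has a better threshold in the setting of Corollary 1.

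Some incoherence hypothesis is needed, since two equal columns with equal priors cannot be distinguished by any method. We have not determined the threshold when $\nu$ stays bounded away from zero. Dependent priors and iterative methods such as Oblique Matching Pursuit are also outside the scope of the converse.
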